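# Exact Hamming-Like Bounds for $\mathbb F_q$-Linear Stabilizer Codes of Distance Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nemec and Tansuwannont bounded the dimension of a qubit stabilizer code in terms of its number $\ell$ of independent low-weight generators, and asked at which lengths an optimal distance-3 code can be degenerate. For every prime power $q$, we determine all triples $(n,k,\ell)$ with $k\ge1$ that belong to an $\mathbb F_q$-linear $[[n,k,3]]_q$ stabilizer code. When $q$ is prime, this covers all stabilizer codes. For $q\ge3$, three packing inequalities are necessary and sufficient. For degenerate qubit codes they are sufficient apart from three infinite families and one sporadic case, and exactly seven of the ten candidate families of lengths contain optimal degenerate codes. For qubit stabilizer codes correcting a fixed number $t\ge2$ of errors, we show that the term $t\log_2n$ in the bound persists for $\ell\le(1-\varepsilon)n/t$ and can fail at $\ell=n/t$.

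## I. Introduction

Stabilizer codes [1–3] reduce the design of quantum codes to linear algebra over a finite field. Two features separate the resulting problem from its classical counterpart. The checks must commute, and a code may be degenerate, so that different correctable errors act in the same way.

It was long unknown whether degeneracy could be used to violate the quantum Hamming bound. Zhang and Chen have recently shown that it cannot [4]. A finer question is how much degeneracy costs. Nemec and Tansuwannont [5] showed that a long qubit stabilizer code loses about one qubit against the Hamming bound for each independent generator of low weight. At distance 3, their bound leaves ten families of lengths at which an optimal code might be degenerate. They asked whether all of these occur, and they expected their bound to have a nonbinary version.

In this paper we find the best possible form of their bound at distance 3, over every finite field. Let $k\ge1$ and $0\le\ell\le n-k$, and put $s=n-k-\ell$. For $q\ge3$, an $\mathbb F_q$-linear $[[n,k,3]]_q$ code with exactly $\ell$ independent stabilizers of weight at most 2 exists if and only if

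$$
\begin{aligned}
q^s&\ge 1+(q-1)(n-\ell),\\
q^s&\ge 1+(q^2-1)(n-2\ell)+(q-1)\ell,\\
q^s&\ge q^3+(q^2-1)(n-2\ell-1)\quad\text{if $s$ is odd.}
\end{aligned}\tag{1}
$$

For $q=2$ the same holds with an explicit list of exceptions. The case $q=2$, $\ell=0$ is due to Yu et al. [6], and we use it in our proof. Our result answers the question about the ten families. It also gives the optimal dimension of an $\mathbb F_q$-linear distance-3 code at every length for every $q\ge3$.

## II. Degenerate Codes

We label Pauli errors on $n$ qudits by vectors in $\mathbb F_q^{2n}$, with symplectic form $*$ and symplectic basis $X_i,Z_i$. The weight of a vector is the number of qudits on which it is nonzero. An $\mathbb F_q$-linear $[[n,k,d]]_q$ stabilizer code is given by a subspace $S\subseteq S^\perp$ of dimension $n-k$ such that every vector of $S^\perp\setminus S$ has weight at least $d$ [3].

From now on, *code* means such a code with $k\ge1$, and $d$ is a lower bound on its distance. Linearity is automatic when $q$ is prime.

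For $d=2t+1$, let $D$ be the span of the vectors of $S$ of weight at most $2t$. We call $\ell=\dim D$ the *degeneracy rank*, so the code is degenerate exactly when $\ell\ge1$. The distance condition says that

$$\text{every vector of }S^\perp\text{ of weight at most }2t\text{ lies in }D.\tag{2}$$

Appending a qudit in a fixed state, which we call *padding*, raises both $n$ and $\ell$ by one.

We will describe syndromes geometrically. *Points* and *lines* of $V=\mathbb F_q^s$ are subspaces of dimension 1 and 2. Two subspaces are *disjoint* if they share no point. The *holes* of a set of disjoint lines are the points that it does not cover. A nonzero bivector $z\wedge x\in\Lambda^2V$ determines the line $\langle z,x\rangle$, and in dimension at most 3 every bivector has this form.

There are $\theta_s=(q^s-1)/(q-1)$ points. For $s\ge2$, the largest number of pairwise disjoint lines is [7]

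$$
\mu_s=\begin{cases}(q^s-1)/(q^2-1)&s\text{ even},\\ (q^s-q^3)/(q^2-1)+1&s\text{ odd}.\end{cases}
$$

Thus $\mu_2=\mu_3=1$ and $\mu_{s+2}=\mu_s+q^s$. A set of $\mu_s$ disjoint lines has no holes if $s$ is even and $q^2$ holes if $s$ is odd.

## III. Hamming-Like Bounds

Building on an argument of Gottesman [1], Nemec and Tansuwannont [5] proved that a qubit code of degeneracy rank $\ell\le n/(2t)$ satisfies

$$k\le n-\ell-\log_2\sum_{i=0}^t3^i\binom{n-2t\ell}{i}.\tag{3}$$

For larger $\ell$ their bound is $k\le n-\ell$. They deduced that every degenerate $[[n,k,3]]_2$ code has $2^{n-k-1}\ge3n-5$, as conjectured in [8]. For qubits, the first two inequalities of (1) follow from a count of Bierbrauer et al. [9, Theorem 3.2], reproduced in [6, Eq. (14)]. Our main task is to decide when such counts can be met by commuting generators.

For nondegenerate qubit codes this was done by Yu et al. [6]. They showed that an $[[n,n-r,3]]_2$ code with $n>r$ exists if and only if $r\ge4$ and

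$$
\begin{cases}n=\mu_r\ \text{ or }\ n\le\mu_r-4&r\text{ even},\\ n=\mu_r-1\ \text{ or }\ n\le\mu_r-3&r\text{ odd}.\end{cases}\tag{4}
$$

The code can be chosen nondegenerate exactly when $n\ne6$.

For $q\ge3$, redundancy 4 is attained at all lengths $5\le n\le q^2+1$ [10]. The twisted codes of Bierbrauer and Edel [11] have redundancy $r$ at length $q^{r-2}$, at length $\mu_r$ for even $r$, and at length $\mu_r-1$ for odd $r$. Further families are known for $q=3$ and $q=5$ [12]. We know of no earlier determination of all lengths for any $q\ge3$.

Several of our tools come from this literature. The description of codes by sets of lines is developed in [9, 13]. Rescaling or deleting coordinates to make generators commute is the idea of Rains's puncture code [14]. The layers used in the Appendix are those of [7, 11] and of Gottesman's pasting construction [15]. Our nonexistence proofs extend the analysis of unused syndromes in [6, Sec. IV].

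## IV. Exact Bounds for Degenerate Stabilizer Codes

We first express the distance-3 problem in terms of points and lines. A *member* in $V$ is one of the following:

- a line $\langle z,x\rangle$ carrying a nonzero multiple of $z\wedge x$, with cost 0;
- a point $\langle z\rangle$ carrying a nonzero bivector in $z\wedge V$, with cost 1;
- a point carrying the zero bivector, with cost 2.

A *configuration* is a set of pairwise disjoint members whose bivectors sum to zero. It need not span $V$. Its size is its number of members, and its cost is the sum of their costs.

**Lemma 1.** *Let $k\ge1$, $0\le\ell\le n-k$, $s=n-k-\ell$ and $N=n-\ell$. An $[[n,k,3]]_q$ code of degeneracy rank $\ell$ exists if and only if $\mathbb F_q^s$ contains a configuration of size $N$ and cost at most $\ell$.*

*Proof.* Consider a partition of the qudits into blocks, and let $D_0$ be spanned by the vectors $Z_i-Z_j$ with $i,j$ in a common block. Then $D_0^\perp/D_0$ has a symplectic basis with one pair for each block $B$, namely $\bar Z_B=Z_i$ for any $i\in B$ and $\bar X_B=\sum_{i\in B}X_i$.

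Choosing $g_1,\dots,g_s\in D_0^\perp/D_0$ is equivalent to choosing the syndromes
$$z_B=(g_a*\bar Z_B)_a,\qquad x_B=(g_a*\bar X_B)_a$$
in $\mathbb F_q^s$. Up to sign, $g_a*g_b$ is the $(a,b)$ coordinate of $\sum_Bz_B\wedge x_B$. The $g_a$ therefore commute exactly when this sum is zero.

The classes with a representative of weight at most 2 are of two kinds. The first kind involves at most two blocks, and a block with $|B|\ge2$ contributes only a multiple of $\bar Z_B$. The second kind is any combination of $\bar Z_B$ and $\bar X_B$ on one block of size 2. Hence all nonzero such classes have nonzero syndrome exactly when the following holds:

(∗) The spaces $\langle z_B,x_B\rangle$ for $|B|=1$ are lines, the spaces $\langle z_B\rangle$ for $|B|\ge2$ are points, all of these are pairwise disjoint, and $z_B\wedge x_B\ne0$ for $|B|=2$.

Suppose we are given a configuration of size $N$ and cost $\ell_0\le\ell$. Give a member of cost $i$ a block of size $i+1$, and write its bivector as $z_B\wedge x_B$, where $z_B$ spans the member if it is a point. Then $D_0$ and the $g_a$ span a self-orthogonal space of dimension at most $\ell_0+s$ on $N+\ell_0$ qudits. Enlarge it to a self-orthogonal space $S$ of dimension exactly $\ell_0+s$. By (∗), every vector of weight at most 2 in $S^\perp$ lies in $D_0$. We obtain a code of distance 3 and rank $\ell_0$ with $N-s=k$ logical qudits, which we pad $\ell-\ell_0$ times.

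Conversely, suppose we are given a code. If $S$ contains a vector $v$ of weight 1, then $S=\langle v\rangle\oplus S'$ with $S'$ supported on the other qudits. If two weight-2 vectors $u,v\in S$ have independent components on some qudit, then $u*v=0$ forces them to have the same support. Their span is its own orthogonal complement on that support, so it splits off in the same way. Deleting the one or two qudits involved lowers $n$ and $\ell$ equally and preserves $k$, $s$, $N$ and the distance. We may therefore assume that neither case occurs.

After local changes of symplectic basis, every weight-2 vector of $S$ now has the form $aZ_i+bZ_j$. Regard their supports as edges, and take the connected components as blocks. By rescaling the bases along a spanning tree of each block, we make the tree edges into vectors $Z_i-Z_j$. These span $D$, because any further independent vector of $Z$-type in a block would put a weight-1 vector in $S$. So $D=D_0$, and there are $N$ blocks.

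Take the $g_a$ to be a basis of $S/D$. Then (2) gives (∗), and we obtain a configuration of cost at most $\sum_B(|B|-1)=\ell$. ∎

**Theorem 1.** *Let $q$ be a prime power, $k\ge1$, $0\le\ell\le n-k$, $s=n-k-\ell$ and $N=n-\ell$. An $\mathbb F_q$-linear $[[n,k,3]]_q$ stabilizer code of degeneracy rank $\ell$ exists if and only if $s\ge2$,*

$$N\le\theta_s,\qquad (q+1)N-q\ell\le\theta_s,\qquad N-\ell\le\mu_s,\tag{5}$$

*and, when $q=2$, the triple $(n,k,\ell)$ is not $(6,1,0)$ or $(6,1,3)$ and does not appear in Table I.*

| $\ell$ | excluded $n$, $s$ even | excluded $n$, $s$ odd |
|---|---|---|
| 0 | $\mu_s-3,\ \mu_s-2,\ \mu_s-1$ | $\mu_s-2,\ \mu_s$ |
| 1 | $\mu_s$ | $\mu_s+2$ |
| 2 | $\mu_s+3$ | none |

*Table I. The infinite families of exceptions for qubits. The first row is from [6].*

*Proof.* By Lemma 1, a code gives a configuration with $c\le\ell$ points and $N-c$ lines. Counting gives $N\le(q+1)(N-c)+c\le\theta_s$, which forces $s\ge2$ because $N>s$. We also have $N-c\le\mu_s$. This proves (5), which is equivalent to (1).

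The last two inequalities of (5) say that $\ell$ is at least

$$c_0(s,N)=\max\left\{0,\ \left\lceil\frac{(q+1)N-\theta_s}{q}\right\rceil,\ N-\mu_s\right\}.$$

Let $\lambda(s,N)$ be the least cost of a configuration of size $N$ in $\mathbb F_q^s$. By Lemma 1, the code exists exactly when $\ell\ge\lambda(s,N)$. We compute $\lambda$ for all $s<N\le\theta_s$ in the Appendix. For $q\ge3$, Proposition 1 gives $\lambda=c_0$. For $q=2$, Proposition 2 shows that the cases with $c_0\le\ell<\lambda$ are precisely the stated exceptions. ∎

We can now give the exact form of the bound for degenerate codes of unspecified rank.

**Corollary 1.** *Let $k\ge1$ and $r=n-k$. A degenerate $[[n,k,3]]_2$ stabilizer code exists if and only if*

$$2^{r-1}\ge3n-2\quad\text{and}\quad 2^{r-1}\ne3n\pm1.$$

*For $q\ge3$, a degenerate $\mathbb F_q$-linear $[[n,k,3]]_q$ code exists if and only if $r\ge5$ and $n\le\mu_{r-1}+1$ for odd $r$, or $r\ge5$ and $n\le\mu_{r-1}+2$ for even $r$.*

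*Proof.* These are the conditions of Theorem 1 for $\ell=1$. We must show that a code with $\ell\ge2$ also satisfies them. Note that $\mu_{i+1}-\mu_i\ge4$ for $i\ge3$.

If $s\ge3$, then
$$n\le\mu_s+2\ell\le\mu_{r-1}-4(\ell-1)+2\ell\le\mu_{r-1}.$$
If $s=2$, the middle inequality of (5) gives $3\le N\le\ell$, so
$$n\le2\ell\le4\ell-6\le\mu_{r-1}+1.$$
In both cases $r\ge5$.

It remains to exclude $n=\mu_{r-1}$ for $q=2$ and odd $r$. There $n>r$ forces $r\ge7$. Then $\mu_{r-1}-\mu_{r-2}\ge12$, and both estimates improve by 8. ∎

In particular, every degenerate code of distance 3 satisfies

$$k\le n-1-\log_q\bigl(1+(q^2-1)(n-1)\bigr),$$

and padded perfect codes attain equality. For $t=1$ and $\mathbb F_q$-linear codes, this is the nonbinary bound anticipated in [5], with $n-1$ in place of $n-2$.

**Corollary 2.** *For $q\ge3$ and $k\ge1$, an $\mathbb F_q$-linear $[[n,k,3]]_q$ code exists if and only if $n-k\ge4$ and $n\le\mu_{n-k}$. It can always be chosen nondegenerate.*

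*Proof.* Apply Theorem 1 with $\ell=0$. Degenerate codes add no parameters, by Corollary 1 and $\mu_{r-1}+2\le\mu_r$. ∎

So the gaps in (4) are special to qubits. For odd redundancy, the longest codes are one qudit longer than those of [11]. The first examples have parameters $[[q^3+1,q^3-4,3]]_q$.

**Corollary 3.** *Let $f_a=(4^a-1)/3$. The largest $k$ among $[[n,k,3]]_2$ stabilizer codes is attained by a degenerate code if and only if $n=6$ or, for some $a\ge1$,*

$$n\in8f_a+\{-1,1,2\}\quad\text{or}\quad n\in f_{a+2}+\{-3,-2,-1,1\}.$$

*Proof.* We need a redundancy $r+1<n$ allowed by Corollary 1 such that (4) fails for $r$. For even $r$ this means $n-\mu_r\in\{-3,-2,-1,1\}$, and $r=4$ gives only $n=6$. For odd $r$ it means $n-\mu_r\in\{-2,0,1\}$. Finally, $\mu_{2a+4}=f_{a+2}$ and $\mu_{2a+3}=8f_a+1$. ∎

This settles the question following [5, Corollary 3]. Four of the seven families can be obtained by padding codes from [6]. For $8f_a+2$, $f_{a+2}-2$ and $f_{a+2}-1$, padding does not suffice, and the codes come from Lemma 4 below. The other three candidate families, $8f_a+3$, $8f_a+4$ and $f_{a+2}+2$, contain no optimal degenerate code.

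For $t\ge2$ we do not obtain exact parameters. We can, however, locate the value of $\ell/n$ at which the term $t\log_2n$ in (3) first ceases to be forced.

**Theorem 2.** *An $\mathbb F_q$-linear $[[n,k,2t+1]]_q$ code of degeneracy rank $\ell\le n/t$ satisfies*

$$k\le n-\ell-\log_q\sum_{i=0}^t(q-1)^i\binom{n-t\ell}{i}.$$

*For each $t\ge2$, there are arbitrarily long qubit codes of distance $2t+1$ with $\ell=n/t$ and $k\ge n-\ell-(t-1)\log_2n-O_t(1)$.*

*Proof.* Let $F$ be the set of qudits on which $D$ projects onto all of $\mathbb F_q^2$, and let $\ell'$ be the dimension of the restriction of $D$ to $F$. This restriction has a basis of vectors of weight at most $2t$. Each qudit of $F$ is in the support of at least two of them, so $|F|\le t\ell'$.

For each $i\notin F$, choose a weight-1 vector $v_i$ on qudit $i$ whose span contains the projection of $D$ to that qudit. The $v_i$ lie in $D^\perp$, and their span meets $D$ in dimension $\ell-\ell'$. We can therefore select
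$$n-|F|-(\ell-\ell')\ge n-t\ell$$
of them that are independent modulo $D$. By (2), the combinations of at most $t$ selected vectors are distinct in $D^\perp/S^\perp$. This space has $q^{n-k-\ell}$ elements, which proves the bound.

For the construction, use blocks of $2t$ qubits, each stabilized by $X^{\otimes2t}$ and $Z^{\otimes2t}$. The logical Pauli operators of a block form a symplectic space $E$ of dimension $4t-4$, whose nonzero classes have weight at least 2.

Fix a large $s$, and choose linear syndrome maps $\phi_1,\phi_2,\dots:E\to\mathbb F_2^s$ one at a time. We require each map to send no nonzero class to a sum of $t-1$ vectors from the earlier images, including the zero sum. After $M$ maps, a random map succeeds with positive probability if $|E|(|E|M)^{t-1}<2^s$. We thus obtain $\Omega_t(2^{s/(t-1)})$ blocks such that every nonzero class on at most $t$ blocks has nonzero syndrome.

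As in Lemma 1, each block contributes a bivector, and the $s$ new generators commute if these sum to zero. Their total is the sum of at most $\binom s2$ of them, and we delete those blocks. Every undetected error of weight at most $2t$ now lies in the span of the block stabilizers. Hence $\ell=n/t$ and $k\ge n-\ell-s$, where $s\le(t-1)\log_2n+O_t(1)$. ∎

## V. Conclusion

Theorem 1 lists every possible length, dimension and degeneracy rank of an $\mathbb F_q$-linear code of distance 3, so no further bound in these three parameters is possible. For $q\ge3$, commutation imposes no restriction beyond the packing of points and lines. For qubits it excludes a few families, and none once $\ell\ge4$.

Two cases remain open. When $q$ is not prime, stabilizer codes that are linear only over the prime field lead to packings of higher-dimensional subspaces, which we have not treated. For $t\ge2$, Theorem 2 doubles the range of $\ell$ in which a Hamming term is known to apply, but it does not determine the optimal dimension within that range.

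## Appendix

Here we compute $\lambda(s,N)$. The count in the proof of Theorem 1 shows that every configuration has at least $c_0$ points, so $\lambda\ge c_0$.

For $s<N\le\theta_s$, we write
$$c=c_0(s,N),\qquad m=N-c,\qquad h=\theta_s-(q+1)m.$$
Then $0\le m\le\mu_s$, and any $m$ disjoint lines leave $h\ge c$ holes. The minimality of $c$ gives

$$m=\mu_s\quad\text{or}\quad h-c<q\qquad\text{whenever }c\ge1.\tag{6}$$

Our first lemma uses points to cancel the bivectors of the lines. For a subspace $U$, recall that $U\wedge V$ is the kernel of $\Lambda^2V\to\Lambda^2(V/U)$.

**Lemma 2.** *Let $\langle z_1\rangle,\dots,\langle z_c\rangle$ be distinct points spanning $U$, and let $\omega\in U\wedge V$. We can write $\omega=\sum_j\beta_j$ with $0\ne\beta_j\in z_j\wedge V$ in each of these cases:*

1. *$q\ge3$ and $c\ge2$;*
2. *$q=2$, $c=2$ and $\omega\ne z_1\wedge z_2$;*
3. *$q=2$, $c\ge3$ and $s\ge3$.*

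*Proof.* Start with a representation that may have zero terms. A *move* on $(i,j)$ adds a multiple of $z_i\wedge z_j$ to $\beta_i$ and subtracts it from $\beta_j$. At most two of the $q$ multiples leave one of these two terms zero, which proves case 1. In case 2, if either term is zero, the nontrivial move makes both nonzero.

In case 3, use moves on $(1,j)$ to make $\beta_j\ne0$ for $j\ge4$. With $\beta_1+\beta_2+\beta_3$ fixed, $\beta_3$ can still take at least four values. If $z_1,z_2,z_3$ are independent, moves provide them. Otherwise $z_1+z_2+z_3=0$, and for any $v\in V$ we may add $z_j\wedge v$ to $\beta_j$ for $j=1,2,3$. Choose a value with $\beta_3\ne0$ and $\beta_1+\beta_2\ne z_1\wedge z_2$, and apply case 2. ∎

For $s\ge4$, write $V=W\oplus\langle e_1,e_2\rangle$. Identify $W$ with $\mathbb F_{q^{s-2}}$, and let $\gamma$ be a primitive element. Field elements in a wedge product, including $1$, are regarded as vectors of $W$. The *layer* consists of the lines $L_x=\langle e_1+x,\ e_2+\gamma x\rangle$ for $x\in W$, with bivectors

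$$\beta_x=e_1\wedge e_2+(e_1\wedge\gamma x-e_2\wedge x)+x\wedge\gamma x.\tag{7}$$

A vector $ae_1+be_2+w$ outside $W$ lies on $L_x$ exactly when $w=(a+b\gamma)x$. The layer therefore partitions the points outside $W$.

The coordinates of $\beta_x$ have degree at most 2 in those of $x$. If $s\ge5$, each monomial omits a variable, so $\sum_x\beta_x=0$. Adding the layer to a configuration in $W$ then gives one in $V$ with the same cost and the same value of $N-\mu_s$. We call this *lifting*.

### A. Nonbinary codes

**Lemma 3.** *If $q\ge3$, $s\ge4$ and $4\le N\le\mu_s$, then $\lambda(s,N)=0$.*

*Proof.* Call a coset $x+\mathbb F_q\subseteq W$ a *row*. Along a row, $\beta_{x+u}$ is a quadratic polynomial in $u$ with leading coefficient $1\wedge\gamma$. Its sum over the row is $0$ if $q\ge4$, and $-(1\wedge\gamma)$ if $q=3$. For every $j\ge2$ there are $j$ nonzero scalars with sum zero. Hence, after rescaling, the lines of any $j\ne1$ rows form a configuration.

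First let $s\in\{4,5\}$. Call $T\subseteq W$ *good* if $\sum_{x\in T}a_x\beta_x$ is a nonzero element of $\Lambda^2W$ for some nonzero scalars $a_x$. Since $\dim W\le3$, one line of $W$ cancels this sum, giving a configuration of $|T|+1$ lines. A disjoint union of two good sets is good, because one of the two sums can be rescaled to avoid cancellation. We use two kinds of good set.

A *parallelogram* $\{x,x+1,x+\gamma,x+1+\gamma\}$ with scalars $1,-1,-1,1$ has sum $1\wedge\gamma^2$ by (7). This is nonzero since $\gamma^2\notin\mathbb F_q$.

A *segment* is a set $x+J$ with $J\subseteq\mathbb F_q$ and $|J|=j\ge3$, excluding the case $j=q=4$. There is a monic polynomial $p$ of degree $j-3$ with no root in $J$: take a constant, a linear polynomial with its root outside $J$, or an irreducible polynomial. Put
$$a_{x+u}=p(u)\Big/\prod_{u'\in J\setminus\{u\}}(u-u').$$
By Lagrange interpolation, $\sum_ua_{x+u}u^i$ equals $0,0,1$ for $i=0,1,2$. The segment therefore has sum $1\wedge\gamma$.

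Now put $M=N-1$, so that $3\le M\le q^{s-2}$.

- Let $q\ge5$. Then $M$ is a sum of $\lceil M/q\rceil$ integers between 3 and $q$. Take segments of these sizes in distinct rows.
- Let $q=4$. A full row has sum zero and may be added to a good set disjoint from it. If $M\ne5$, then $M$ is a sum of $\lceil M/4\rceil$ threes and fours. If a three occurs, use segments and full rows. If $M=4$, use a parallelogram. For larger multiples of 4, use full rows including $\mathbb F_4$ and $\gamma+\mathbb F_4$, whose union splits into two parallelograms. If $M=5$, two segments with opposite sums give the required six lines directly.
- Let $q=3$. If $3\mid N$, use $N/3\ge2$ rows directly. If $M=3a$, use $a$ segments. Otherwise $M=3a+4$ with $0\le a\le3^{s-3}-2$. Use a parallelogram, which meets two rows, and $a$ segments in other rows.

This proves the lemma for $s=4,5$. It also shows that $W$ itself is good.

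For $s\ge6$, combine $j\in\{0,2,3,\dots,q^{s-3}\}$ rows with a configuration in $W$. By induction, the latter can have any size from 4 to $\mu_{s-2}$. Since $\mu_{s-2}-3\ge q^2-2\ge2q$, the resulting sizes cover all integers from 4 to $\mu_s$. ∎

**Proposition 1.** *If $q\ge3$ and $s<N\le\theta_s$, then $\lambda(s,N)=c_0(s,N)$.*

*Proof.* If $c=0$, then $s<N\le\mu_s$. This forces $s\ge4$, and Lemma 3 applies.

If $c=1$, then $s\le m\le\mu_s$, so again $s\ge4$. If $m<\mu_s$, then $h\ge q+1$, contrary to (6). Thus $m=\mu_s$, and $s$ is odd because $h\ge1$. By lifting, it suffices to treat $s=5$. Since $W$ is good, we can rescale the layer to have a nonzero sum $\omega\in\Lambda^2W$. Add a line $L\subset W$ whose bivector $\beta$ is not proportional to $\omega$. Then $\omega+\beta$ determines a line $L'\ne L$ of $W$. Add a point of $L'$ outside $L$, carrying $-(\omega+\beta)$.

Let $c\ge2$. If $m=0$ or $m\ge4$, take $m$ disjoint lines with sum zero, using Lemma 3, and apply Lemma 2 to any $c$ holes with $\omega=0$.

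If $1\le m\le3$, take any $m$ disjoint lines and any $c$ holes. The span $U$ of these holes has codimension at most 1. This is clear for $s\le3$, and for $s\ge4$ it follows from (6), which gives $c>\theta_s-4q-3>\theta_{s-2}$. So $U\wedge V=\Lambda^2V$, and Lemma 2 cancels the sum of the lines. ∎

### B. Qubit codes

Now let $q=2$, and identify points with nonzero vectors. By Lemma 1, the pairs with $N>s$ and $\lambda(s,N)=0$ are those given by (4) with $(n,r)=(N,s)$, apart from $N=6$.

A configuration of cost 1 has a single point, whose bivector determines a line $K$ through it. If $K$ meets none of the lines, we can replace the point by $K$ and obtain cost 0. Otherwise $K$ meets one of the lines $L$ in a point $R$. We can then *merge*: replace $L$ and the old point by $R$, carrying the sum of their two bivectors. This sum lies in $R\wedge V$, and it is nonzero because $K\ne L$. Merging keeps the cost equal to 1 and lowers the size by one.

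**Lemma 4.** *There are configurations of cost 1 with $(s,N)=(5,9)$, $(5,7)$, $(5,6)$, $(6,19)$ and $(6,18)$.*

*Proof.* For $x,u\in W$ with $u\ne0$, expanding both sides gives

$$
\begin{aligned}
\beta_x+\beta_{x+u}={}&(e_2+\gamma x)\wedge\gamma u+(e_1+e_2+x+\gamma x)\wedge(u+\gamma u)\\
&+u\wedge(e_1+x+\gamma u).
\end{aligned}
$$

To *switch* at $(x,u)$ is to replace $L_x$ and $L_{x+u}$ by the lines of the first two terms on the right. This frees the points $e_1+x$ and $e_1+x+u$, and covers $\gamma u$ and $u+\gamma u$ instead. The other covered points are unchanged. The third term is a remainder, which further members must supply.

For $s=5$, switch the layer at $(0,1)$ and add the point $1$ carrying the remainder $1\wedge(e_1+\gamma)$. This gives size 9. The line $K$ meets $L_\gamma$ in $e_1+\gamma$, and merging there gives size 8. The new line $K$ contains $e_2+\gamma^2+1$. Every point of $e_2+W$ except $e_2+\gamma^2$ is still on a line, so we can merge again to reach size 7. Since $\lambda(5,7)\ne0$, a third merge is possible and gives size 6.

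For $s=6$, the elements $1,\gamma,\gamma^2,\gamma^3$ form a basis of $W$. Put $y=1+\gamma^3$, and switch the layer at $(0,1)$ and at $(y,\gamma^2)$. The points $e_1$, $e_1+1$ and $e_1+y$ are now free. The covered points of $W$ are $\gamma$, $1+\gamma$, $\gamma^3$ and $\gamma^2+\gamma^3$. The sum of the two remainders is

$$
\begin{aligned}
&1\wedge(e_1+\gamma)+\gamma^2\wedge(e_1+1)\\
&\qquad=e_1\wedge y+1\wedge(\gamma+\gamma^3)+(e_1+1)\wedge(\gamma^2+\gamma^3).
\end{aligned}
$$

Add the lines $\langle e_1,y\rangle$ and $\langle1,\gamma+\gamma^3\rangle$, and add the point $e_1+1$ carrying the last term. These use seven distinct free points, so we obtain size 19. Since $\lambda(6,19)\ne0$, merging gives size 18. ∎

**Proposition 2.** *Let $q=2$, $s<N\le\theta_s$ and $\delta=N-\mu_s$. Then $\lambda(s,N)=c_0(s,N)$, except that $\lambda(2,3)=4$, $\lambda(5,6)=1$, and $\lambda$ takes the values in Table II.*

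| $s$ | $\delta$ | $c_0$ | $\lambda$ |
|---|---|---|---|
| even | $-3,\ -2$ | 0 | 1 |
| even | $-1$ | 0 | 2 |
| even | $1$ | 2 | 3 |
| odd | $-2,\ 0$ | 0 | 1 |
| odd | $1$ | 1 | 2 |

*Table II. The infinite families with $\lambda>c_0$.*

*Proof.* If $s=2$, then $N=3$ and all three members are points. Since $\Lambda^2V\cong\mathbb F_2$, their bivectors cannot all be nonzero, but two of them can be. So $\lambda(2,3)=4$.

Let $s\ge3$. Identify $z\wedge x$ with the matrix $zx^{\mathsf T}+xz^{\mathsf T}$, and put $\Omega(T)=\sum_{v\in T}vv^{\mathsf T}$ for $T\subseteq V$. The bivector of a line $L$ is $\Omega(L)$, and $\Omega(V)=0$. Therefore disjoint lines with hole set $H$ have bivector sum $\Omega(H)$. This matrix has zero diagonal, so $\sum_{v\in H}v=0$.

*The case $c\ge3$.* Take any $m$ disjoint lines and any $c$ of their holes, with span $U$. By (6), and because $h\le4$ when $m=\mu_s$, at most one hole is unused. The holes sum to zero, so they all lie in $U$. Hence $\Omega(H)\in U\wedge V$, and Lemma 2 gives $\lambda=c$.

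This leaves $s\ge4$, with $\delta\le1$ for even $s$ and $\delta\le2$ for odd $s$. The cases with $\lambda=0$ are known from (4). Lemma 4 and lifting give all the claimed values $\lambda=1$. Four cases remain.

*Upper bounds.*

- For even $s$ and $\delta=1$, start from a configuration of $\mu_s$ lines. Replace one line $\langle z_1,z_2\rangle$ by the point $z_1$ carrying $z_1\wedge z_2$ and the point $z_2$ carrying zero. The cost is 3.
- For even $s$ and $\delta=-1$, take disjoint lines $L,L',U$ in $\mathbb F_2^4$. Both $L$ and $L'$ project onto $V/U$, so their bivector sum lies in $U\wedge V$. This sum has rank 4, so Lemma 2 applies to two points of $U$. We obtain size $4=\mu_4-1$ at cost 2, and we lift.
- For odd $s$ and $\delta=1$, apply Lemma 2 to two points of $\mathbb F_2^3$ with $\omega=0$, and lift. The cost is 2.
- For odd $s$ and $\delta=2$, take a line of $\mathbb F_2^3$ and two points outside it. Apply Lemma 2 to cancel the line, and lift. The cost is $2=c_0$.

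*Lower bounds.* Suppose that $s$ is even, $\delta=1$ and the cost is 2. There are at least $c_0=2$ points, so there are exactly two, $z_1$ and $z_2$, with nonzero bivectors $\beta_1$ and $\beta_2$. The $\mu_s-1$ lines leave three holes, which must be $z_1,z_2,z_1+z_2$. Hence $\beta_1+\beta_2=z_1\wedge z_2$. It follows that $\beta_1$ lies in
$$(z_1\wedge V)\cap(z_2\wedge V)=\{0,\ z_1\wedge z_2\}.$$
Then one of $\beta_1,\beta_2$ is zero, a contradiction.

Finally, let $s$ be even with $\delta=-1$, or odd with $\delta=1$. Cost 0 is excluded by (4), so suppose the cost is 1. The lines leave a hole set $H$ of size 6 or 4, respectively. The line $K$ meets $H$ and satisfies $\Omega(K)=\Omega(H)$.

The symmetric difference $T=H\mathbin\triangle K$ has $\Omega(T)=0$, and its size $|H|+3-2|H\cap K|$ is odd and at most 7. So every polynomial of degree at most 2 sums to zero on $T\cup\{0\}$. This set therefore supports a nonzero word of weight at most 8 in the Reed–Muller code $\mathrm{RM}(2,s)^\perp=\mathrm{RM}(s-3,s)$. That code has minimum weight 8, and its words of weight 8 are the affine subspaces of dimension 3 [16, Ch. 13].

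Thus $T\cup\{0\}$ is a subspace and $|T|=7$, which forces $|H\cap K|=1$. But then two points of $K$ lie in $T$ while their sum does not, a contradiction. ∎
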